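# Dual Averaging for Constrained Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual averaging is known to find stationary points of smooth nonconvex functions when there are no constraints. With constraints, the existing guarantees only show that consecutive iterates become close. We determine whether, and how fast, Euclidean dual averaging reaches a stationary point over a polytope. For general smooth objectives it need not do so: we construct a $C^\infty$ function on a four-dimensional cube whose stationarity residual stays above a positive constant at every iterate. For real analytic objectives, the method with a constant stepsize converges to a stationary point. For quadratic objectives on the $n$-dimensional cube, its worst-case number of iterations to reach accuracy $\epsilon$ is $(1/\epsilon)^{2^{\Theta(n)}}$. The lower bound is doubly exponential already at constant accuracy, holds for all constant stepsizes, and uses a sparse instance of polynomial bit size. Projected gradient descent needs $O(n/\epsilon^2)$ iterations on the same class.

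## 1. Introduction

Dual averaging is a basic first-order method in learning and optimization [12, 15]. It keeps the sum of all past gradients and maps a multiple of this sum to the feasible set. In online learning it is called follow-the-regularized-leader (FTRL), and its Euclidean version is called lazy projection [16]. For convex problems, its regret bound translates directly into a rate of convergence.

For nonconvex problems the natural target is an approximate stationary point. Liu, Saad, Kotłowski and Orabona [8] proved that dual averaging finds one, even with stochastic gradients, when the problem is unconstrained. For constrained problems, Liu, Wu, Yi, Shi and Johansson [7] obtained an $O(1/k)$ rate for the squared distance between consecutive iterates. Ju and Lan [6] proved a descent inequality and a bound of the same kind for policy dual averaging, and noted that it need not imply stationarity. The obstacle is that an old gradient sum can hold the iterate on the boundary long after the current gradient has begun to point inward.

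Several negative results are also known. Anagnostides, Panageas, Patris and Sandholm [2] showed that FTRL can take exponential time in two-player potential games, for every permutation-invariant regularizer. They also showed that fictitious play can take doubly exponential time with many players. Their upper bound of $\exp(O(1/\epsilon^2))$ applies to a modified scheme with lazy, alternating updates. For entropic mirror descent, Chen, Li and So [3] showed that a bad starting point can delay progress for any prescribed finite time, and Ding and Toh [4] constructed trajectories for which some accumulation points are not stationary.[^1] These results leave two questions open. Must dual averaging, without modification, ever visit an approximate stationary point of a constrained problem? When it must, how long can this take?

We answer both questions for the Euclidean method over polytopes. Our first contribution concerns convergence. For every stepsize rule $\eta k^{-\alpha}$ with $0<\eta\le1$ and $0\le\alpha<1$, there is a $C^\infty$ objective on $[-1,1]^4$ for which *no* iterate is nearly stationary (Theorem 3.2). In contrast, for real analytic objectives and constant stepsizes, the whole sequence converges to a stationary point (Theorem 3.1).

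Our second contribution is the iteration complexity for quadratic objectives and constant stepsizes. We prove an upper bound for every polytope that involves no condition number (Theorem 4.2). On the cube we prove a lower bound of the same form (Theorem 4.5), so the complexity there is $(1/\epsilon)^{2^{\Theta(n)}}$. As far as we know, these are the first such upper bound for the unmodified method and the first doubly exponential lower bound for it at constant accuracy.

Some ingredients are classical. Spiraling gradient trajectories and the use of the Łojasiewicz inequality appear in [13, 1]. Quadratics with exponentially long improving paths go back to [5], and our recursive path is in the style of the max-cut constructions in [11, 10]. The growth of waiting times along such a path was exploited in [14, 2]. We add two arguments. The upper bound uses a rank argument to limit the number of time scales that one face can serve. The lower bounds use auxiliary coordinates that never move, although one of them violates the optimality condition at each iteration.

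Section 2 states the problem and proves two basic inequalities. Section 3 treats smooth and analytic objectives, Section 4 treats quadratic objectives, and Section 5 concludes.

[^1]: The descriptions of [2], [3] and [4] are from memory. No proof below depends on them.

### 1.1. Notation and Terminology

We write $\|\cdot\|$ for the Euclidean norm and $\Pi$ for the projection onto a bounded polytope $X\subset\mathbb R^n$. Faces are nonempty and include $X$ itself. For a face $F$, let $P_F$ be the orthogonal projection onto the linear space parallel to $F$, and let $\nabla_Ff=P_F\nabla f$. The $i$th coordinate of $x_k$ is $x_{k,i}$.

## 2. Problem of Interest

### 2.1. Stationarity and Dual Averaging

We consider $\min_{x\in X}f(x)$, where $f$ is scaled so that $\nabla f$ is $1$-Lipschitz on $X$. Let $D\ge1$ bound both the diameter of $X$ and $\max_X\|\nabla f\|$. When $X=[-1,1]^n$, we call $f$ *normalized* if also $\|\nabla f\|_\infty\le1$ on $X$. In that case one can take $D=2\sqrt n$.

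Two standard measures of stationarity are
$$
R(x)=\|x-\Pi(x-\nabla f(x))\|,\qquad \operatorname{gap}(x)=\max_{\bar x\in X}\langle\nabla f(x),x-\bar x\rangle .
$$
Both are continuous and vanish exactly at stationary points. The optimality condition of the projection gives
$$
R(x)^2\le\operatorname{gap}(x).\tag{2.1}
$$
We prove upper bounds for the gap and lower bounds for $R$, so each result applies to both measures. For comparison, a unit projected gradient step from $x$ decreases $f$ by at least $R(x)^2/2$. That method therefore reaches $R\le\epsilon$ in $O(n/\epsilon^2)$ iterations for every normalized $f$.

**Algorithm 1 (dual averaging).** Given $x_0\in X$, $\eta>0$ and $\alpha\in[0,1)$, set $y_0=x_0$ and
$$
y_k=x_0-\eta k^{-\alpha}\sum_{t=0}^{k-1}\nabla f(x_t),\qquad x_k=\Pi(y_k),\qquad k\ge1 .
$$

Except in Section 3.2, we take $\alpha=0$, so that $y_{k+1}=y_k-\eta\nabla f(x_k)$.

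### 2.2. Descent and the Stationarity Gap

Descent inequalities for dual averaging appear in [7, 6]. The following version also attaches to each step a point that is nearly critical within some face.

**Lemma 2.1.** *Let $\eta\le1$. For every $k$ there are a number $\gamma_k\in[0,D]$, a face $F_k$ and a point $u_k\in F_k$ such that*
$$
\|x_{k+1}-x_k\|\le\eta\gamma_k,\qquad f(x_k)-f(x_{k+1})\ge\tfrac12\eta\gamma_k^2,\tag{2.2}
$$
$$
\|\nabla_{F_k}f(u_k)\|\le2\gamma_k,\qquad |f(u_k)-f(x_k)|\le\tfrac32\eta\gamma_k^2 .\tag{2.3}
$$

*Proof.* Put $g=\nabla f(x_k)$ and $x(t)=\Pi(y_k-t\eta g)$ for $t\in[0,1]$. Let $F(t)$ be the face whose relative interior contains $x(t)$.

The preimage under $\Pi$ of the relative interior of a face $F$ is the sum of that relative interior and the normal cone of $F$. This set is convex, and on it $\Pi$ agrees with the projection onto the affine hull of $F$. Hence $x(t)$ is continuous and piecewise affine, with $x'(t)=-\eta P_{F(t)}g$ except at finitely many points.

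Define $\gamma_k^2=\int_0^1\|P_{F(t)}g\|^2dt$. Then
$$
\|x(t)-x_k\|\le\eta\gamma_k,\qquad 0\le\langle g,x_k-x(t)\rangle\le\eta\gamma_k^2,
$$
and the last inequality is an equality at $t=1$. Smoothness and $\eta\le1$ give
$$
|f(x(t))-f(x_k)-\langle g,x(t)-x_k\rangle|\le\tfrac12\eta\gamma_k^2 .
$$
Taking $t=1$ proves (2.2). For (2.3), choose $t$ with $\|P_{F(t)}g\|\le\gamma_k$, and set $u_k=x(t)$ and $F_k=F(t)$. ∎

The next lemma shows that a large gap at iteration $k$ forces a later decrease of order $1/k$.

**Lemma 2.2.** *Let $\eta\le1$, $\epsilon\in(0,1]$ and $K=\lceil4D^2/\epsilon\rceil$. If $\eta k\ge1$ and $\operatorname{gap}(x_k)>\epsilon$, then*
$$
f(x_k)-f(x_{Kk})\ge\frac1{2K^3\eta k}.
$$

*Proof.* Write $g_t=\nabla f(x_t)$. The point $x_T$ minimizes $\Theta_T(x)=\sum_{t<T}\langle g_t,x\rangle+\|x-x_0\|^2/(2\eta)$ over $X$. Thus $\Theta_{T+1}(x_{T+1})\ge\Theta_T(x_T)+\langle g_T,x_{T+1}\rangle$. Summing gives the usual regret inequality
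$$
\sum_{t<T}\langle g_t,x_{t+1}-\bar x\rangle\le\frac{D^2}{2\eta},\qquad \bar x\in X.\tag{2.4}
$$

Let $\bar x$ attain the gap at $x_k$. Suppose that $\|x_t-x_k\|\le\epsilon/(4D)$ for all $k\le t\le Kk$. For $k\le t<Kk$ we then have
$$
\langle g_t,x_{t+1}-\bar x\rangle=\operatorname{gap}(x_k)+\langle g_k,x_{t+1}-x_k\rangle+\langle g_t-g_k,x_{t+1}-\bar x\rangle>\epsilon/2 .
$$
Each term of (2.4) with $t<k$ is at least $-D^2$. Taking $T=Kk$ gives $(K-1)k\epsilon/2<\frac32kD^2$, which contradicts the choice of $K$.

So some $t\in[k,Kk]$ has $\|x_t-x_k\|>\epsilon/(4D)$. By Cauchy–Schwarz and (2.2),
$$
K^{-2}\le\frac{\epsilon^2}{16D^2}<\|x_t-x_k\|^2\le2K\eta k\,[f(x_k)-f(x_{Kk})].\qquad∎
$$

## 3. Smooth Objective Functions

By Lemma 2.2, the gap tends to zero whenever $f(x_k)$ approaches its limit at the rate $o(1/k)$. We show that analyticity ensures this rate and that infinite differentiability does not.

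### 3.1. Convergence for Analytic Objectives

We use the Łojasiewicz gradient inequality [9]. If $h$ is real analytic near $\bar u$, then there are $C>0$ and $\theta\in(\frac12,1)$ such that $|h(u)-h(\bar u)|^\theta\le C\|\nabla h(u)\|$ for all $u$ near $\bar u$.

**Theorem 3.1.** *Let $f$ be real analytic in a neighborhood of $X$, and let $\alpha=0$ and $\eta\le1$. Then $x_k$ converges to a stationary point, and $\operatorname{gap}(x_k)=O(k^{-p})$ for some $p>0$ depending on the instance.*

*Proof.* By (2.2), $f(x_k)$ decreases to a limit $f_\infty$ and $\gamma_k\to0$. Put $e_k=f(x_k)-f_\infty$.

For each face $F$, apply the Łojasiewicz inequality within the affine hull of $F$ at every point of the compact set $F\cap\{f=f_\infty\}$. A finite cover yields $C,\delta>0$ and $\theta\in(\frac12,1)$ such that
$$
|f(u)-f_\infty|^\theta\le C\|\nabla_Ff(u)\|
$$
for all faces $F$ and all $u\in F$ with $|f(u)-f_\infty|\le\delta$.

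For large $k$ this applies to $u_k$, and (2.3) gives $e_k=O(\gamma_k^{1/\theta})$. By (2.2), $e_k-e_{k+1}\ge c\,e_k^{2\theta}$ for some $c>0$. As long as $e_{k+1}>0$, convexity then gives $e_{k+1}^{1-2\theta}-e_k^{1-2\theta}\ge(2\theta-1)c$. Hence $e_k=O(k^{-1-\beta})$, where $1+\beta=1/(2\theta-1)>1$.

Since $K\le5D^2/\epsilon$, Lemma 2.2 implies, for $\eta k\ge1$,
$$
\min\{1,\operatorname{gap}(x_k)\}^3\le250D^6\eta k\,e_k=O(k^{-\beta}).
$$
Finally, $\sum_{t=k}^{2k-1}\|x_{t+1}-x_t\|\le(2\eta ke_k)^{1/2}=O(k^{-\beta/2})$. Summing over powers of two shows that $x_k$ converges. Its limit has zero gap. ∎

### 3.2. Nonconvergence for Infinitely Differentiable Objectives

In the next construction, two coordinates spiral toward a circle while two others stay at their lower bounds. After an initial segment, one of the latter always has a negative partial derivative. Nevertheless, the accumulated partial derivatives of both remain nonnegative.

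**Theorem 3.2.** *For every $\alpha\in[0,1)$ there is $\epsilon_\alpha>0$ with the following property. For every $\eta\in(0,1]$ there is a normalized $C^\infty$ function on $[-1,1]^4$ for which Algorithm 1, started at $(0,0,-1,-1)$, satisfies*
$$
R(x_k)\ge\epsilon_\alpha\qquad\text{for all }k\ge0 .
$$
*In particular, no accumulation point is stationary.*

*Proof.* Write $x=(\xi,z)$ with $\xi,z\in[-1,1]^2$. Constants in this proof depend only on $\alpha$ and on the order of differentiation.

*Step 1: the trajectory.* Fix a smooth function $\varrho:[0,\infty)\to[0,\frac12)$ with $\varrho'>0$, such that $\varrho(s)=s/4$ on $[0,1]$ and $\varrho(s)=\frac12-1/\log s$ for large $s$. Fix a smooth function $\vartheta$ equal to $0$ on $[0,1]$ and to $\log s$ on $[2,\infty)$. Set
$$
\Gamma(s)=\varrho(s)(\cos\vartheta(s),\sin\vartheta(s)),\qquad \Psi(s)=\Gamma(s)/s,\qquad \mathcal D=s\tfrac{d}{ds}.
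$$
Then $\Psi=(\frac14,0)$ on $[0,1]$. For all $j\ge0$ we have $\|\mathcal D^j\Gamma\|\le C_j$ and $\|\mathcal D^j\Psi\|\le C_j/(1+s)$.

Let $\delta\in(0,\frac14]$, to be fixed below, and let $s(t)=\delta\eta t^{1-\alpha}$. Define $g:[0,\infty)\to\mathbb R^2$ by
$$
\begin{aligned}
g(s(t))&=-\delta\big[(t+1)\Psi(s(t+1))-t\Psi(s(t))\big]\\
&=-\delta\int_0^1\big(\Psi+(1-\alpha)\mathcal D\Psi\big)(s(t+u))\,du .
\end{aligned}
$$
The first expression telescopes, so
$$
-\eta k^{-\alpha}\sum_{t<k}g(s(t))=\Gamma(s(k)).\tag{3.1}
$$

If $s(t)\le\frac12$, then $s(t+1)\le s(t)+\delta\eta\le1$. Thus $g=(-\delta/4,0)$ on $[0,\frac12]$. If $s(t)\ge\frac14$, then $t\ge1$ and
$$
\log s(t+u)=\log s(t)+(1-\alpha)\log(1+u/t).
$$
All derivatives of this expression with respect to $\log s(t)$ are bounded, because $\log t$ is affine in $\log s(t)$ with slope $1/(1-\alpha)$. The integral formula therefore gives
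$$
\|\mathcal D^jg(s)\|\le C_j\delta/s,\qquad s\ge\tfrac14,\ j\ge0.\tag{3.2}
$$

*Step 2: a function with these gradients.* Let $\psi(s)=-\int_s^\infty\langle g(s'),\Gamma'(s')\rangle\,ds'$. This function also satisfies the bounds (3.2). For $\|\xi\|<\frac12$ define
$$
\phi(\xi)=\psi(s)+\langle g(s),\xi-\Gamma(s)\rangle,\qquad s=\varrho^{-1}(\|\xi\|),
$$
and set $\phi=0$ elsewhere.

On $\|\xi\|\le\frac18$, the function $\phi$ is affine with gradient $(-\delta/4,0)$. Just inside the circle $\|\xi\|=\frac12$ we have $\log s=(\frac12-\|\xi\|)^{-1}$. There the derivatives of $\phi$ of order $j$ are $O(\delta s^{-1}\log^{2j}s)$, and they tend to zero at the circle. Hence $\phi$ is $C^\infty$, and its first two derivatives are $O(\delta)$ everywhere.

At $\xi=\Gamma(s)$, the derivative of the defining expression with respect to $s$ vanishes. Therefore
$$
\nabla\phi(\Gamma(s))=g(s).\tag{3.3}
$$

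*Step 3: visits to the coordinate axes.* Put $q=1/(1-\alpha)$ and $\nu=\frac12(8e^{10})^{-q}$. We claim that for $i=1,2$ and all $k\ge0$,
$$
\#\{0\le t\le k:\ |\Gamma_i(s(t))|\le\tfrac1{32}\}\ge\nu(k+1).\tag{3.4}
$$
If $s(k)\le e^{10}$, every integer $0\le t\le2\nu k$ has $s(t)\le\frac18$, and so $\|\Gamma(s(t))\|\le\frac1{32}$. There are at least $\max\{1,2\nu k\}\ge\nu(k+1)$ such integers.

If $s(k)>e^{10}$, the interval $[\log s(k)-4,\log s(k)]$ contains a subinterval of length $\frac1{16}$ on which $|\cos|\le\frac1{32}$. The same is true for $\sin$. The corresponding values of $t$ form an interval $[t_1,e^{q/16}t_1]\subset[0,k]$ with $t_1\ge\max\{e^{-4q}k,32\}$. It contains at least $t_1/32\ge\nu(k+1)$ integers. This proves (3.4).

*Step 4: the objective.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac1{32},\frac1{32}]$ and vanishes outside $[-\frac1{16},\frac1{16}]$. Let
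$$
f(\xi,z)=\phi(\xi)+\delta\sum_{i=1}^2(1+z_i)\big(\chi(\xi_i)-\nu\big).
$$
Fix $\delta$, depending only on $\alpha$, so small that $f$ is normalized.

We show by induction that $x_k=(\Gamma(s(k)),-1,-1)$. At the earlier iterates $\nabla_\xi f=\nabla\phi$, so (3.1) and (3.3) give the first two coordinates. By (3.4), the accumulated partial derivatives in $z$ are nonnegative. The projection therefore returns $z=(-1,-1)$.

If $s(k)\le\frac12$, the first coordinate gives $R(x_k)\ge\delta/4$. Otherwise $\|\xi_k\|>\frac18$, so $\chi(\xi_{k,i})=0$ for some $i$. Then $\partial f/\partial z_i=-\delta\nu$ at the lower bound $z_i=-1$, and $R(x_k)\ge\delta\nu$. We can take $\epsilon_\alpha=\delta\nu$. ∎

The theorem covers both constant stepsizes and the classical choice $\alpha=\frac12$. In this example $\|x_{k+1}-x_k\|=O(1/k)$, so bounds on consecutive iterates alone cannot yield stationarity.

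## 4. Quadratic Objective Functions

The constants in Theorem 3.1 depend on the instance. We now find the worst case over quadratic objectives, for which $\nabla f$ is affine and the Hessian $H$ is constant.

### 4.1. The Upper Bound

Let $N$ be the number of faces of $X$. We first show that small values of $\gamma_k$ occur regularly.

**Lemma 4.1.** *Let $f$ be quadratic and $\eta\le1$. For every integer $T\ge1$ there is $k\in[T,2T)$ with $\gamma_k\le67ND/(\eta T)$.*

*Proof.* Fix a face $F$ and $s\in(0,D)$. Consider the indices $k$ with $F_k=F$ and $s<\gamma_k\le2s$. Their points $u_k$ lie in the set $\{u\in F:\|\nabla_Ff(u)\|\le4s\}$. This set is convex because $\nabla f$ is affine, so $f$ varies by at most $4Ds$ on it.

By (2.3), $|f(x_k)-f(u_k)|\le6Ds$. The values $f(x_k)$ for these indices thus lie in an interval of length $16Ds$. By (2.2), they are at least $\eta s^2/2$ apart. There are therefore at most $1+32D/(\eta s)\le33D/(\eta s)$ such indices.

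Summing over the faces and over $s,2s,4s,\dots$ gives
$$
\#\{k:\gamma_k>s\}\le\frac{66ND}{\eta s}\qquad\text{for all }s>0 .
$$
For $s=67ND/(\eta T)$, the right-hand side is less than $T$. ∎

**Theorem 4.2.** *There is an absolute constant $C$ such that the following holds. If $f$ is quadratic, $\alpha=0$, $\eta\le1$ and $\epsilon\in(0,1]$, then $\operatorname{gap}(x_k)\le\epsilon$ for some*
$$
k\le\eta^{-1}(2ND/\epsilon)^{CnN}.
$$

*Proof.* With $K$ as in Lemma 2.2, set
$$
B=134ND^2,\qquad A=8K^3B,\qquad \Lambda=\lceil100A^2\rceil .
$$
For $j=1,\dots,(n+1)N+1$, let $T_j=\lceil1/\eta\rceil\Lambda^j$ and $\sigma_j=B/(\eta T_j)$. By Lemma 4.1, there is $k_j\in[T_j,2T_j)$ with $\gamma_{k_j}\le\sigma_j/(2D)$. All the $k_j$ are within the claimed bound. Suppose that $\operatorname{gap}(x_{k_j})>\epsilon$ for every $j$.

Write $u^j=u_{k_j}$. By (2.3),
$$
D\|\nabla_{F_{k_j}}f(u^j)\|\le\sigma_j,\qquad |f(u^j)-f(x_{k_j})|\le\sigma_j^2/2.\tag{4.1}
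$$
If $j<j'$, then $k_{j'}\ge Kk_j$. Lemma 2.2 and the monotonicity of $f(x_k)$ give $f(x_{k_j})-f(x_{k_{j'}})\ge2\sigma_j/A$. Since $\sigma_j\le B/\Lambda\le1/A$, we obtain
$$
f(u^j)-f(u^{j'})\ge2\sigma_j/A-\sigma_j^2\ge\sigma_j/A.\tag{4.2}
$$

Some $n+2$ of the indices share a face $F$. Keep only these and renumber them $1,\dots,n+2$ in increasing order. Relations (4.1) and (4.2) still hold, and $\sigma_{j+1}\le\sigma_j/\Lambda$. For $i,j\le n+1$, define
$$
d_j=u^j-u^{j+1},\qquad G_{ij}=\frac{d_i^\top Hd_j}{\sqrt{\sigma_i\sigma_j}} .
$$
The symmetric matrix $G$ has order $n+1$ and rank at most $n$.

Each $d_j$ is parallel to $F$ and has norm at most $D$. For $i<j$, (4.1) gives
$$
|d_i^\top Hd_j|=|\langle d_i,\nabla_Ff(u^j)-\nabla_Ff(u^{j+1})\rangle|\le2\sigma_j .
$$
Thus $|G_{ij}|\le2\Lambda^{-|i-j|/2}$ for $i\ne j$. In each row, the absolute values of the off-diagonal entries sum to at most $4/(\sqrt\Lambda-1)<1/A$.

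On the diagonal, the exact Taylor expansion and (4.1)–(4.2) give
$$
d_j^\top Hd_j=2\big[f(u^j)-f(u^{j+1})-\langle\nabla_Ff(u^{j+1}),d_j\rangle\big]\ge\frac{2\sigma_j}A-2\sigma_{j+1}\ge\frac{\sigma_j}A .
$$
So $G_{jj}\ge1/A$. The matrix $G$ is strictly diagonally dominant and hence nonsingular, a contradiction. ∎

The cube has $N=3^n$ faces. For normalized quadratics and $\epsilon\le\frac12$, the bound is therefore $\eta^{-1}(1/\epsilon)^{O(n^23^n)}$.

### 4.2. A Long Path on the Cube

For the lower bound, we first build a quadratic on which dual averaging visits exponentially many vertices and slows down at each one.

Fix integers $J\ge0$ and $Q\ge5$, and put $d=6(J+1)$. For $0\le j\le J$, *level* $j$ consists of the coordinates $6j+1,\dots,6j+6$ of $\xi\in[-1,1]^d$. Let $W_{J+1}$ be the empty list, and define lists of coordinates by
$$
W_j=\big(6j+1,\ W_{j+1},\ 6j+2,\ 6j+3,\ W_{j+1},\ 6j+4,\ 6j+5,\ W_{j+1},\ 6j+6\big).
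$$
Write $W_0=(i_0,\dots,i_{M-1})$, where $M=3^{J+2}-3$. Consecutive entries are distinct and differ by at most $10$. The coordinate $1$ appears only as $i_0$.

Let $v_0=(-1,\dots,-1)$, and obtain $v_{m+1}$ from $v_m$ by flipping the sign of coordinate $i_m$. We say that $i_m$ is *next* at $v_m$. No coordinate is next at $v_M$. Finally, put $w_i=4^{-i-11}/Q$.

**Lemma 4.3.** *There is a quadratic $\Phi$ on $[-1,1]^d$ with the following properties.*

*a) For each $i$, we have $h_i:=\partial_i^2\Phi\ge0$ and $|\partial_i\Phi|\le6\cdot4^{-i}$ on the cube. Each variable shares a monomial with at most five others.*

*b) For all $m$ and $i$, we have $v_{m,i}\,\partial_i\Phi(v_m)=-w_i$ if $i$ is next at $v_m$, and $v_{m,i}\,\partial_i\Phi(v_m)\ge Qw_i$ otherwise.*

*Proof.* Define the linear forms
$$
r_j=\xi_{6j+1}-\xi_{6j+3}+\xi_{6j+5},\qquad a_j=\xi_{6j+2}-\xi_{6j+4}+\xi_{6j+6},
$$
and set $r_{-1}=1$. Let $\varsigma_i\in\{\pm1\}$ be the coefficient of $\xi_i$ in the form that contains it. Put $\lambda_i=r_{j-1}$ if $i=6j+1$, and $\lambda_i=\xi_{i-1}$ otherwise. Let
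$$
\Phi_0=\sum_{i=1}^d4^{-i}\xi_i\lambda_i+\sum_{j=0}^{J-1}4^{-6j-13}\xi_{6j+12}\,a_j,\qquad \mu_i=\xi_i\,\partial_i\Phi_0 .
$$

Along the path, the six coordinates of each level flip in cyclic order. During one cycle from all $-s$ to all $s$, where $s=\pm1$, the pair $(r_j,a_j)$ takes the values
$$
(-s,-s),\ (s,-s),\ (s,s),\ (-s,s),\ (-s,-s),\ (s,-s),\ (s,s).
$$
This list and the definition of $W_j$ give two facts.

1. If $i$ is the coordinate of level $j$ whose turn it is in the cyclic order, then $\varsigma_i\xi_i=r_j$ for odd $i$ and $\varsigma_i\xi_i=a_j$ for even $i$.
2. For $j<J$, the eight signs $r_j,\xi_{6j+7},\dots,\xi_{6j+12},a_j$ all start at $-1$ and flip in this cyclic order.

We claim that $\mu_i$ takes a single value $\bar\mu_i$ at all vertices where $i$ is next, and is at least $\bar\mu_i+2Qw_i$ at all other vertices of the path.

*Odd $i$ in level $j$.* Here
$$
\mu_i=4^{-i}\xi_i\lambda_i+4^{-i-1}\xi_i\xi_{i+1}+4^{-6j-7}\varsigma_i\xi_i\xi_{6j+7},
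$$
where the last term is absent if $j=J$. The last two terms have total size at most $\frac5{16}4^{-i}$.

For $i>1$, the flips of $i$ are exactly the steps that immediately follow a sign change of $\lambda_i$. Thus $\xi_i\lambda_i=-1$ exactly when $i$ is next, and this also holds for $i=1$. When $i$ is next, $\xi_{i+1}=\xi_i$ and, if $j<J$, $\xi_{6j+7}=r_j=\varsigma_i\xi_i$. So $\mu_i$ has the same value each time. At any other vertex, $\mu_i$ exceeds this value by more than $4^{-i}$.

*Even $i$ in level $j$.* Put $\lambda_i'=a_{j-1}$ if $i=6j+6$, and $\lambda_i'=\xi_{i+1}$ otherwise. Then
$$
\mu_i=4^{-i}\xi_i\xi_{i-1}+4^{-i-1}\xi_i\lambda_i'+4^{-6j-13}\varsigma_i\xi_i\xi_{6j+12}.
$$
The second term is absent if $i=6$, and the third is absent if $j=J$. If $\xi_i=\xi_{i-1}$, then $i$ is not next and $\mu_i\ge\frac{11}{16}4^{-i}$.

Otherwise the path is between a flip of $i-1$ and the following flip of $i$, and $\mu_i\le-\frac{11}{16}4^{-i}$. Throughout this stretch, $\varsigma_i\xi_i=a_j$, and $\lambda_i'=\xi_i$ whenever the second term is present. If $j=J$, the stretch is a single vertex, at which $i$ is next. If $j<J$, then $a_j\xi_{6j+12}=1$ until the last entry of $W_{j+1}$ has been flipped. At that moment the product becomes $-1$ and $i$ becomes next. The resulting drop in $\mu_i$ is $2\cdot4^{-6j-13}\ge2Qw_i$. This proves the claim.

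In both cases, $\frac{11}{16}4^{-i}\le-\bar\mu_i\le\frac{21}{16}4^{-i}$. Set
$$
h_i=-\bar\mu_i-w_i\in[0,2\cdot4^{-i}],\qquad \Phi=\Phi_0+\tfrac12\sum_ih_i\xi_i^2 .
$$
At a vertex, $\xi_i\partial_i\Phi=\mu_i+h_i$, which proves b). Part a) follows from the displayed formulas, since $|\lambda_i|,|\lambda_i'|\le3$ on the cube. ∎

**Proposition 4.4.** *Run Algorithm 1 on $-\Phi$ from $v_0$, with $\alpha=0$ and any $\eta>0$, and denote the iterates by $\xi_k$. There are integers $0=t_0<\dots<t_M$ with $\xi_{t_m}=v_m$ for which the following hold.*

*a) During phase $m$, that is, for $t_m\le k<t_{m+1}$,*
$$
\xi_k=(1-p_k)v_m+p_kv_{m+1},\qquad p_k\in[0,1),\qquad \sum_{t=t_m}^kp_t\le\tfrac12(k-t_m+1).
$$

*b) The lengths $\tau_m=t_{m+1}-t_m$ satisfy $\tau_0\ge1/\eta$. With $C_0=4^{23}$,*
$$
\tau_m\ge\tfrac{Q-1}2\tau_{m-1},\qquad t_{m+1}\le C_0Q\,t_m,\qquad 1\le m<M .
$$

*Proof.* Suppose that $\xi_{t_m}=v_m$, and put $b_{k,i}=v_{m,i}y_{k,i}-1$. Coordinate $i$ of $\xi_k$ equals $v_{m,i}$ exactly when $b_{k,i}\ge0$. In particular, $b_{t_m,i}\ge0$ for all $i$. We argue by induction on $k$, assuming that the iterates from $t_m$ to $k$ lie on the edge $[v_m,v_{m+1})$.

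For $i=i_m$, Lemma 4.3 gives
$$
b_{k+1,i}=b_{k,i}-\eta(w_i+2h_ip_k),\qquad p_k=\max\{0,-b_{k,i}/2\}.\tag{4.3}
$$
Thus $-b_{k,i}$ is increasing with nondecreasing increments. The sequence $p_k$ is therefore convex and starts at $0$. Its average from $t_m$ to $k$ is at most $p_k/2\le\frac12$.

For $i\ne i_m$, we apply Lemma 4.3 b) at both endpoints of the edge. Since $\nabla\Phi$ is affine,
$$
b_{k+1,i}\ge\eta w_i\sum_{t=t_m}^k\big[Q(1-p_t)-p_t\big]\ge\eta w_i\tfrac{Q-1}2(k-t_m+1).\tag{4.4}
$$
These coordinates do not move, so $\xi_{k+1}$ lies on the closed edge. By (4.3), the iterates reach $v_{m+1}$ at a finite time $t_{m+1}$. This proves a).

Now let $m\ge1$ and $i=i_m$. Inequality (4.4) for phase $m-1$ gives $b_{t_m,i}\ge\eta w_i\frac{Q-1}2\tau_{m-1}$. By (4.3), this quantity decreases by exactly $\eta w_i$ per step while it is nonnegative. Hence $\tau_m\ge\frac{Q-1}2\tau_{m-1}$.

In the other direction, Lemma 4.3 a) gives $b_{t_m,i}\le6\cdot4^{-i}\eta t_m$. Coordinate $i_{m-1}\ge i-10$ moved a distance of $2$ in phase $m-1$, so $2\le6\cdot4^{10-i}\eta t_m$. By (4.3),
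$$
\tau_m\le1+\frac{b_{t_m,i}+2}{\eta w_i}\le1+12\cdot4^{21}Q\,t_m ,
$$
which gives $t_{m+1}\le C_0Qt_m$. Finally, $|\partial_1\Phi|\le\frac32$ implies $\tau_0\ge1/\eta$. ∎

### 4.3. The Lower Bound

Most vertices of this path are nearly stationary for $-\Phi$, because the $w_i$ decay exponentially. We now add coordinates that keep the residual large without changing the trajectory.

**Theorem 4.5.** *There is an absolute constant $c>0$ such that the following holds for all $n\ge1/c$ and $0<\epsilon\le c$. There is a normalized quadratic on $[-1,1]^n$ for which Algorithm 1, started at $(-1,\dots,-1)$ with $\alpha=0$ and any $\eta>0$, satisfies*
$$
R(x_k)>\epsilon\qquad\text{for all }k<\eta^{-1}(1/\epsilon)^{2^{cn}} .
$$
*Its Hessian has $O(1)$ nonzero entries per row, and its coefficients are rationals with $O(n+\log(1/\epsilon))$ bits.*

*Proof.* *Step 1: affine functions that vanish only briefly.* Let $\mathcal N(i)$ consist of $i$ and the indices that share a monomial of $\Phi$ with it. By Lemma 4.3 b), whether $i$ is next at a vertex of the path depends only on the coordinates in $\mathcal N(i)$. In particular, $i_m\in\mathcal N(i_{m+1})$, and by symmetry $i_{m+1}\in\mathcal N(i_m)$.

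For $1\le m\le M-2$, define
$$
S_m=\big(\mathcal N(i_m)\cup\mathcal N(i_{m+1})\big)\setminus\{i_m\},\qquad \ell_m(\xi)=\tfrac12\sum_{i\in S_m}(1-v_{m,i}\xi_i).
$$
The function $\ell_m$ is nonnegative on the cube, takes integer values at vertices, and vanishes on the edge $[v_m,v_{m+1}]$.

Let $\mathcal L$ be the set of distinct functions $\ell_m$. Each is determined by $i_m$, one of at most five choices of $i_{m+1}$, and at most nine signs. Hence $|\mathcal L|\le2^{12}d$, and each variable occurs in $O(1)$ members of $\mathcal L$.

We claim that no $\ell_m$ vanishes at $v_0$ or at three consecutive vertices of the path. Suppose that $\ell_m(v_{m'})=0$. There are two cases.

- If $v_{m'}$ agrees with $v_{m+1}$ in coordinate $i_m$, then it agrees with $v_{m+1}$ on $\mathcal N(i_{m+1})$. So $i_{m+1}\in S_m$ is next at $v_{m'}$, and $\ell_m(v_{m'+1})=1$.
- Otherwise $v_{m'}$ agrees with $v_m$ on $\mathcal N(i_m)$. So $i_m$ is next at $v_{m'}$, and $v_{m'+1}$ falls under the first case.

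In both cases the next coordinate is not $1$, so $m'\ne0$. This proves the claim.

*Step 2: their running averages.* Put $\nu=\frac14(C_0Q)^{-3}$. We show that the trajectory of Proposition 4.4 satisfies
$$
\sum_{t=0}^k\ell(\xi_t)\ge\nu(k+1)\qquad\text{for all }\ell\in\mathcal L\text{ and }k<t_M.\tag{4.5}
$$
If $\ell(v_{m'})\ge1$, then $\ell(\xi_t)\ge1-p_t$ during phase $m'$. By Proposition 4.4 a), the average of $\ell$ over any initial part of that phase is at least $\frac12$. This proves (4.5) in phase $0$.

If $k$ lies in phase $m\ge1$, Step 1 provides $m'\ge0$ with $m-3\le m'<m$ and $\ell(v_{m'})\ge1$. Since $Q\ge5$, the phase lengths at least double, so $\tau_{m'}\ge t_{m'+1}/2$. Therefore
$$
\sum_{t=0}^k\ell(\xi_t)\ge\frac{\tau_{m'}}2\ge\frac{t_{m'+1}}4\ge\frac{t_{m+1}}{4(C_0Q)^3}\ge\nu(k+1).
$$

*Step 3: the objective.* Introduce a coordinate $z_\ell\in[-1,1]$ for each $\ell\in\mathcal L$, and set
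$$
f(\xi,z)=\kappa\Big[-\Phi(\xi)+\sum_{\ell\in\mathcal L}(1+z_\ell)\big(\ell(\xi)-\nu\big)\Big].
$$
By Lemma 4.3 a) and Step 1, the partial derivatives of the bracket and the absolute row sums of its Hessian are bounded by an absolute constant. Hence $f$ is normalized for some absolute rational constant $\kappa\in(0,1]$.

As long as all $z_\ell=-1$, we have $\nabla_\xi f=-\kappa\nabla\Phi$. So $\xi_k$ follows Proposition 4.4 with stepsize $\kappa\eta$. By (4.5), the accumulated partial derivative in each $z_\ell$ is nonnegative. By induction, all $z_\ell$ remain at $-1$ up to time $t_M$.

*Step 4: the residual.* In phase $m$ with $1\le m\le M-2$, the partial derivative in $z_{\ell_m}$ equals $-\kappa\nu$. Thus $R(x_k)\ge\kappa\nu$.

In phase $0$ we have $\ell_1(\xi_k)=1-p_k$. If $1-p_k\le\nu/2$, the coordinate $z_{\ell_1}$ gives $R(x_k)\ge\kappa\nu/2$. Otherwise the first coordinate of $\xi_k$ is more than $\nu$ below its upper bound, and $-\partial_1f\ge\kappa w_1\ge\kappa\nu$. In all cases,
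$$
R(x_k)\ge\kappa\nu/2\qquad\text{for }k<t_{M-1}.
$$

*Step 5: parameters.* Let $Q$ be the largest integer with $\kappa\nu/2>\epsilon$, so that $Q=\Theta(\epsilon^{-1/3})$. For $\epsilon$ below an absolute constant, $Q\ge5$ and $(Q-1)/2\ge\epsilon^{-1/4}$. Proposition 4.4 b) gives
$$
t_{M-1}\ge\tau_{M-2}\ge\eta^{-1}(1/\epsilon)^{(M-2)/4}\ge\eta^{-1}(1/\epsilon)^{3^J}.
$$
Take the largest $J$ with $6(2^{12}+1)(J+1)\le n$, and add unused coordinates to reach dimension $n$. Then $J=\Omega(n)$, which proves the bound. The sparsity and bit size follow from the formulas for $\Phi$ and $f$. ∎

Theorems 4.2 and 4.5, together with (2.1), determine the complexity.

**Corollary 4.6.** *Let $\alpha=0$ and $\eta\in(0,1]$, let $n$ exceed an absolute constant, and let $\epsilon$ be below an absolute constant. Over normalized quadratics on $[-1,1]^n$ and all starting points, the worst-case number of iterations that Algorithm 1 needs to reach $R(x_k)\le\epsilon$ is*
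$$
\eta^{-1}(1/\epsilon)^{2^{\Theta(n)}}.
$$
*The same holds for $\operatorname{gap}(x_k)\le\epsilon$.*

The lower bound also applies to learning in games. Write the instance of Theorem 4.5 as $f(x)=\frac12x^\top Hx+b^\top x+\text{const}$. Consider $2n$ players with actions $x_i,x_i'\in\{\pm1\}$ and costs $x_i\,\partial_if(x')$ and $x_i'\,\partial_if(x)$. This game has the potential $x^\top Hx'+b^\top(x+x')$. Its costs lie in $[-1,1]$, and each depends on $O(1)$ players.

Identify mixed strategies with their means, and let all players simultaneously run Algorithm 1 from $-1$ with the same constant stepsize. Then $x_k=x_k'$ is the trajectory of Theorem 4.5. Step 4 exhibits a single coordinate with residual above $\epsilon$, so by (2.1) in one dimension, some player can gain more than $\epsilon^2$. Simultaneous Euclidean FTRL can thus need doubly exponentially many rounds to reach a Nash equilibrium of *constant* accuracy. In particular, no bound of the form $\exp(\operatorname{poly}(n,1/\epsilon))$ holds for these dynamics.

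## 5. Concluding Remarks

Over a polytope, Euclidean dual averaging can stay away from stationarity forever when the objective is only assumed to be smooth. With a constant stepsize it converges for analytic objectives. For quadratics on the cube, its complexity is polynomial in $1/\epsilon$ with a degree that is exponential in the dimension.

We have not optimized the constants. The constant $c$ in Theorem 4.5 is far below the value $\log_23$ suggested by the upper bound, and the exact base of the exponential remains open. Apart from Theorem 3.2, our results assume a constant stepsize. Their extension to decreasing stepsizes and to non-Euclidean regularizers is also open.
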